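# A Short Proof of the Limit Theorems for the Demeaned Fourier Residual Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang et al. (2025) support an image anomaly detector with a limit theorem for the demeaned Fourier transform of the residuals of a factor model. We give a short, complete proof of their null limit and of its extension to local alternatives. One argument covers both, with no restriction on the relative size of the two image dimensions. The original hypotheses are stated in words. We use a precise version: strong factors, eighth moments, fourth-order stationarity with short memory, weakly dependent martingale difference errors, an integrable weight, and existence of the limiting covariance and drift. The proof splits the image along its true loadings, which removes all cross terms from the eigenvector equation. We also show that stationarity cannot simply be omitted, and that the original global power theorem is false as stated. In a finite-rank model with convergent moments, its conclusion holds exactly when an explicit spectrum is nonzero.

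## 1. Introduction

Residual-based anomaly detection fits a model of normal data and looks for structure in what remains. Fu et al. (2023) applied this principle to factor models for panel data, testing the constancy of the loadings through a Fourier transform of the principal component residuals. Fang et al. (2025) carried the test over to $H\times W$ images by transforming in both coordinates. Their main theorem gives the null limit of the resulting statistic (their Theorem 3.2, through Proposition 3.1). They extend it to anomalies of size $(HW)^{-1/2}$ (their Theorem 3.6, through Proposition 3.5).

The difficulty is that the factors are estimated from the same pixels as the residuals. The original proof expands the estimation error into three terms and subdivides the statistic repeatedly, keeping a leading term at each stage. It does this once under the null and again under the local alternative. The order comparisons that select the leading terms are asserted without calculation.

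In this paper, we compare the estimated factors with the least squares factors that would be computed if the loadings were known. The Gram matrix of the image then has only two terms, and the estimation error has only one.

The contributions are as follows.

- **A simpler proof.** Under conditions (A1)–(A5) below, the null and local limits follow together from two elementary lemmas, one eigenvector computation and the martingale central limit theorem. No result about factor models is quoted. The weight needs no moments, and the anomaly needs no centering.
- **The scope of the statements.** An example shows that a stationarity condition, implicit in the original argument, cannot be left out. A second example refutes the unqualified global power theorem, for which we prove a corrected version.

Related work is discussed in Appendix A. Section 2 defines the test, Section 3 states the results with the numbering of Fang et al. (2025), and Section 4 explains the method. The proofs are in Appendix B and the examples in Appendix C.

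## 2. Preliminaries

### 2.1. Hypothesis Testing

The pixels follow the model

$$X_{hw}=\lambda_{hw}^\top F_w+\varepsilon_{hw},\qquad 1\le h\le H,\quad 1\le w\le W,$$

with random factors $F_w\in\mathbb R^R$, nonrandom loadings, and $R$ fixed. The null hypothesis $\mathbb H_0$ says that $\lambda_{hw}=\lambda_{h0}$ for all $h,w$. The alternative $\mathbb H_A$ is its negation.

Put $n=HW$. We arrange the pixels and errors as $W\times H$ matrices $X$ and $\varepsilon$, and write $\varepsilon_w^\top$ for row $w$ of $\varepsilon$. The matrices $F$ and $\Lambda$ have rows $F_w^\top$ and $\lambda_{h0}^\top$. All distributions may depend on $(H,W)$, and limits are taken as $\min(H,W)\to\infty$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

The factors are strong, meaning that $\Lambda^\top\Lambda/H$ has a positive definite limit. Absorbing the square root of this matrix into the factors does not change $X$. We therefore assume $\Lambda^\top\Lambda=HI_R$ and set

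$$f=F/\sqrt W,\qquad V=\Lambda/\sqrt H,\qquad M=I_H-VV^\top .$$

### 2.2. Test Statistic

Let $U$ contain orthonormal eigenvectors of $XX^\top$ for its $K$ largest eigenvalues, in decreasing order. The estimated factors are $\hat F=\sqrt W\,U$, and the residuals are $\hat\varepsilon=(I-UU^\top)X$. Define

$$\hat C(u,v)=\frac1n\sum_{h,w}\hat F_w\hat\varepsilon_{hw}\,\varphi_{hw}(u,v),\qquad \hat D=n\int_{\mathbb R^2}\|\hat C(u,v)\|^2\,d\mu .$$

Here $\varphi_{hw}(u,v)$ is $e^{2\pi i(uh/H+vw/W)}$ minus its average over all pixels, and $\mu$ is the measure whose density is the weight function.

Let

$$y(u)=H^{-1/2}\big(e^{2\pi iuh/H}\big)_{h\le H},\qquad \varphi_w(v)=e^{2\pi ivw/W}-\frac1W\sum_{s=1}^We^{2\pi ivs/W},$$

and $\Phi(v)=\operatorname{diag}(\varphi_w(v))$. Since $U^\top\hat\varepsilon=0$, a term of the multiplier that is constant in $w$ contributes nothing. Hence

$$\sqrt n\,\hat C(u,v)=T\big(y(u),\Phi(v)\big),\qquad T(y,\Phi)=U^\top\Phi\,(I-UU^\top)Xy. \tag{1}$$

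The appendix of Fang et al. (2025) demeans the two coordinates separately. Our statements and proofs for that variant are obtained by replacing $y(u)$ with its demeaned version throughout.

## 3. Asymptotic Theory

Fang et al. (2025) list five assumptions in words. We make them precise as follows, in the same order. Let $(\mathcal F_w)$ be a filtration for which $\varepsilon_w$ is $\mathcal F_w$-measurable and $F_w$ is $\mathcal F_{w-1}$-measurable. Constants $C$ do not depend on $H,W$ or on any index.

**(A1) Factors.** $\mathbb EF_1F_1^\top\to\Sigma$, a positive definite matrix with distinct eigenvalues.

**(A2) Weak dependence.** There are random variables $\gamma_{hw}$ with $\|\gamma_{hw}\|_4\le C$ such that

$$\mathbb E[\varepsilon_w\varepsilon_w^\top\mid\mathcal F_{w-1}]\preceq\operatorname{diag}(\gamma_{1w},\dots,\gamma_{Hw}).$$

Also, $\big\|\,\|\varepsilon_w\|^2-\mathbb E\|\varepsilon_w\|^2\big\|_4\le C\sqrt H$.

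**(A3) Stationarity and short memory.** Put $z_w=(1,F_w^\top,\varepsilon_w^\top)^\top$. For nonrandom unit vectors $x_1,\dots,x_4$, let $Q_w=\prod_{j=1}^4x_j^\top z_w$. Then $\mathbb EQ_w$ does not depend on $w$, and

$$\mathbb EQ_w^2\le C,\qquad \sum_s|\operatorname{Cov}(Q_w,Q_s)|\le C.$$

**(A4) Martingale differences.** $\mathbb E[\varepsilon_w\mid\mathcal F_{w-1}]=0$.

**(A5) Weight and limiting covariance.** The measure $\mu$ is finite, and for all $u,u'$ the following limit exists:

$$\Omega(u,u')=\lim\mathbb E\big[F_1F_1^\top\,(\varepsilon_1^\top My(u))\,(\varepsilon_1^\top My(-u'))\big].$$

The first part of (A2) holds if the conditional covariance has bounded eigenvalues. Given (A3), it also holds if that matrix is diagonal, as it is when the errors are martingale differences pixel by pixel. The second part is the diagonal case of Assumption C.5 of Bai (2003).

Condition (A3) is the only consequence of strong mixing that we need. Suppose $z_w$ is stationary and strongly mixing, with $\sum_k\alpha(k)^{\delta/(2+\delta)}\le C$ and $\|x^\top z_w\|_{8+4\delta}\le C$ for some $\delta>0$ and all unit $x$. Then (A3) follows from the inequality

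$$|\operatorname{Cov}(Q_w,Q_s)|\le C\alpha(|w-s|)^{\delta/(2+\delta)}\|Q_w\|_{2+\delta}\|Q_s\|_{2+\delta}$$

of Davydov (1968).

Stationarity and the existence of $\Omega$ are not in the original list. The original proofs use them when they treat $\mathbb EF_wF_w^\top$ as constant and factor the limiting variance. Example C.1 shows that Proposition 3.1 can fail without stationarity.

Write $\Sigma=OD_0O^\top$, with $O$ orthogonal and $D_0$ diagonal with decreasing entries, and put $A_0=OD_0^{-1/2}$. We choose the signs of the columns of $U$ so that $(O^\top f^\top U)_{jj}\ge0$. This choice does not affect $\hat D$.

### 3.1. Asymptotic Null Distribution

Let $\chi(v)=\int_0^1e^{2\pi ivt}\,dt$. Let $G$ be the continuous mean-zero complex Gaussian process with $\overline{G(u,v)}=G(-u,-v)$ and

$$\mathbb E\,G(u,v)G(u',v')^*=\big[\chi(v-v')-\chi(v)\chi(-v')\big]\,A_0^\top\Omega(u,u')A_0. \tag{2}$$

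Its existence is part of the next statement. The arrow $\Rightarrow$ denotes weak convergence in the supremum norm on $[-q,q]^2$, for every $q>0$.

**Proposition 3.1.** *Assume (A1)–(A5), $\mathbb H_0$ and $K=R$. Then $\sqrt n\,\hat C\Rightarrow G$.*

**Theorem 3.2.** *Under the same conditions,*

$$\hat D\xrightarrow{d}\int_{\mathbb R^2}\|G(u,v)\|^2\,d\mu .$$

The ratio $H/W$ is arbitrary in both statements.

### 3.2. Asymptotic Global Power

For a fixed alternative, Fang et al. (2025) absorb the anomaly into an enlarged set of factors and fit fewer factors than are present. In this subsection, $F$, $\Lambda$, $R$ and $\Sigma$ refer to the enlarged model. We replace (A1)–(A5) by the following condition.

**(G)** The measure $\mu$ is finite, and $X=F\Lambda^\top+E$ with $\Lambda^\top\Lambda=HI_R$ and $\|E\|=o_p(\sqrt n)$. The nonrandom limits

$$\Gamma(v)=\operatorname{plim}\frac1W\sum_we^{2\pi ivw/W}F_wF_w^\top,\qquad \ell(u)=\lim V^\top y(u)$$

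exist, and $\Sigma=\Gamma(0)$ is positive definite with distinct eigenvalues.

Let $O_K$ be the first $K$ columns of $O$, and let $D_K$ be the leading $K\times K$ block of $D_0$.

**Proposition 3.3.** *Assume (G) and $K<R$. Uniformly on compact sets, $\hat C$ converges in probability to*

$$\mathcal C(u,v)=D_K^{-1/2}O_K^\top\,\Gamma(v)\,(I-O_KO_K^\top)\,\ell(u).$$

**Theorem 3.4.** *Assume (G) and $K<R$. Then $\hat D/n\xrightarrow{p}\int\|\mathcal C\|^2d\mu$. Consequently, $P(\hat D>c_n)\to1$ for every $c_n=o(n)$ if and only if this integral is positive.*

The original statements assert a nonzero spectrum and consistency whenever $K<R$. Example C.2 shows that this is false, so the positivity condition must be added.

### 3.3. Asymptotic Local Power

Consider the local alternative

$$\lambda_{hw}=\lambda_{h0}+n^{-1/2}g_{hw},\qquad \sum_{h,w}\|g_{hw}\|^2\le Cn. \tag{3}$$

Let $g_w$ be the $H\times R$ matrix with rows $g_{hw}^\top$. We require the limit defining the drift to exist for each $(u,v)$:

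$$m(u,v)=\lim\frac1{W\sqrt H}\sum_w\varphi_w(v)\,g_w^\top My(u),\qquad \phi=A_0^\top\Sigma m. \tag{4}$$

**Proposition 3.5.** *Assume (A1)–(A5), (3), (4) and $K=R$. Then $\sqrt n\,\hat C\Rightarrow\phi+G$.*

**Theorem 3.6.** *Under the same conditions,*

$$\hat D\xrightarrow{d}\int_{\mathbb R^2}\|\phi(u,v)+G(u,v)\|^2\,d\mu .$$

Proposition 3.1 and Theorem 3.2 are the case $g=0$.

## 4. Methodology

Assume (3) and $K=R$. Then $X=\sqrt n\,fV^\top+E$, where $E=\varepsilon+J$ and $J$ has entries $n^{-1/2}g_{hw}^\top F_w$.

**Splitting along the loadings.** Define

$$\tilde f=\frac{XV}{\sqrt n}=f+\frac{EV}{\sqrt n},\qquad Y=XM=EM.$$

Then $X=\sqrt n\,\tilde fV^\top+Y$ and $YV=0$. The two pieces therefore produce no cross term in $XX^\top$.

**Removing a scalar.** Let $c=\mathbb E\|\varepsilon_w\|^2$, which is $O(H)$ by (A3). Subtracting $cI$ changes no eigenvector, and

$$\frac{XX^\top-cI}{n}=\tilde f\tilde f^\top+Z,\qquad Z=\frac{YY^\top-cI}{n}.$$

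Let $D$ be the diagonal matrix of the $R$ largest eigenvalues of $\tilde f\tilde f^\top+Z$. The eigenvector equation is the exact identity

$$U=\tilde fA+ZUD^{-1},\qquad A=\tilde f^\top UD^{-1}. \tag{5}$$

**Linearization.** The single error term in (5) is small enough to give the following result.

**Proposition 4.1.** *Assume (A1)–(A4), (3) and $K=R$, and put $L(y,\Phi)=f^\top\Phi Yy$. Then $\sqrt n\,\hat C(u,v)-A_0^\top L(y(u),\Phi(v))\to0$ in probability, uniformly on compact sets.*

When $W=O(H)$, which includes square images, we substitute (5) into (1). When $H=o(W)$, we use the right singular vectors, for which a crude bound is enough. The process $L$ is a martingale sum plus a drift, so its limit is then immediate from classical theory.

## 5. Conclusion

Under (A1)–(A5), the null and local limits of the demeaned Fourier test rest on the identity (5) and a few moment bounds. They hold for every relative growth rate of $H$ and $W$. Under (G), the statistic grows at the rate $HW$ exactly when the spectrum $\mathcal C$ has positive weighted norm.

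## A. Related Work

**Residual Tests.** The factor-weighted Fourier transform of the residuals, its local rate, and the source of its power under underfitting are due to Fu et al. (2023). The two-dimensional statistic and the limit statements considered here are due to Fang et al. (2025). Peng et al. (2025) study a kernel statistic that allows serially correlated errors, under restrictions linking the two dimensions and a bandwidth. They report that Fu et al. (2023), like Bai (2003), assume a high-level bound on factor-weighted sums of error products. We derive the corresponding bound, (7) below, from the martingale structure. Our description of Fu et al. (2023) follows these later accounts, and we have not compared our proof with theirs line by line.

**Factor Models.** The closest work in method is Bai and Ng (2020). They shorten the theory of Bai (2003) by using matrix norms, both sets of singular vectors, and a convenient rotation matrix. We use all three devices, and our identification of $A_0$ is essentially theirs. They expand the Gram matrix around the true factors, which gives three error terms, and they do not treat the present statistic.

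Comparison with infeasible least squares estimators is also a known idea; see Bai (2003) and Barigozzi (2023). The observation that a scalar error covariance does not disturb the eigenvectors goes back at least to Connor and Korajczyk (1986). Our contribution is to combine these ideas in (5) and to obtain from it the whole linearization, for all shapes of the image.

## B. Proofs

In B.1–B.4 we assume (A1)–(A4), (3) and $K=R$, adding (A5) and (4) from B.3 onward. Every sequence of pairs $(H,W)$ has a subsequence on which $W=O(H)$ or $H=o(W)$. Convergence in probability or in distribution may be checked along subsequences, so we assume that one of these two relations holds.

By *multipliers* we mean nonrandom complex vectors $x,x',y$ of norm at most $1$ and nonrandom diagonal matrices $\Psi,\Phi$ of norm at most $2$, with $\operatorname{tr}\Phi=0$.

We write $\xi\lesssim r$ if there is a random variable $\kappa\ge1$, with $\kappa=O_p(1)$ and not depending on the multipliers, such that

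$$\mathbb E\|\xi/\kappa\|^2\le r^2\quad\text{for all multipliers.}$$

We write $\xi\ll r$ if $\xi\lesssim r'$ for some $r'=o(r)$. When $\xi$ involves no multiplier, these relations mean $O_p(r)$ and $o_p(r)$. Such bounds can be added. They can also be multiplied by any factor that has an $O_p$ bound uniform in the multipliers. Inverse matrices below exist on an event of probability tending to one, and we set $\kappa=\infty$ off that event.

### B.1. Two Lemmas

**Lemma B.1.** *The following bounds hold.*

(a) $Ex\lesssim\sqrt W$, $\quad f^\top\Psi Ex\lesssim1$, $\quad E^\top f\lesssim\sqrt H$.

(b) $f^\top f\xrightarrow{p}\Sigma$, $\quad f^\top\Phi f\lesssim W^{-1/2}$, $\quad x^\top E^\top\Phi Ex'\lesssim\sqrt W$, $\quad X^\top\Phi X\lesssim H\sqrt W$.

(c) $Z\lesssim H^{-1/2}$, $\quad Z\Psi f\lesssim n^{-1/2}$, $\quad f^\top\Psi Zf\ll n^{-1/2}$, $\quad Y\lesssim\sqrt H+H^{1/4}\sqrt W$.

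*Proof.* By (A3), unit linear forms in $z_w$ have bounded eighth moments. Using $2|a_wa_s|\le|a_w|^2+|a_s|^2$, we also get, for nonrandom $a_w$,

$$\mathbb E\Big|\sum_wa_w(Q_w-\mathbb EQ_w)\Big|^2\le C\sum_w|a_w|^2. \tag{6}$$

This covers products of fewer than four forms, since $1$ is a coordinate of $z_w$. It covers complex forms by separating real and imaginary parts. We first take $J=0$.

(a) The first bound follows from the moments. The second is (6), because $\mathbb EF_w\varepsilon_w^\top=0$. For the third, take $\Psi=I$ and sum the resulting second moments over the $H$ coordinate vectors $x$.

(b) The limit of $f^\top f$ follows from (6) and (A1). For the other three claims, $\sum_w\Phi_{ww}\mathbb EQ_w=0$, so (6) applies to the uncentered sums. In the last one, $X_{hw}$ is a linear form in $z_w$ of squared norm $1+\|\lambda_{h0}\|^2$. Thus

$$\mathbb E\|X^\top\Phi X\|_F^2\le CW\Big(\sum_h(1+\|\lambda_{h0}\|^2)\Big)^2\le CWH^2 .$$

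(c) We have $nZ_{ws}=\varepsilon_w^\top M\varepsilon_s-c\mathbf 1_{w=s}$. Let $p_w$ and $q_w$ each be a fixed coordinate of $(1,F_w^\top)$. We claim that, for nonrandom $a,b\in\mathbb C^W$,

$$\Big\|\sum_{w,s}a_wp_w\,nZ_{ws}\,b_sq_s\Big\|_2\le C\sqrt H\,\|a\|\,\|b\|. \tag{7}$$

On the diagonal, $nZ_{ww}=\|\varepsilon_w\|^2-c-\|V^\top\varepsilon_w\|^2$ has $L^4$ norm at most $C\sqrt H$. By Hölder's inequality, the diagonal contributes at most $C\sqrt H\sum_w|a_wb_w|$.

The terms with $s<w$ sum to $\sum_wa_wp_w\varepsilon_w^\top t_w$, where $t_w=\sum_{s<w}b_sq_sM\varepsilon_s$. Martingale differences satisfy $\|\sum d_s\|_4^2\le C\sum\|d_s\|_4^2$ (Burkholder, 1973, with Minkowski's inequality). Hence each coordinate of $t_w$ has $\|t_{hw}\|_4\le C\|b\|$. The summands $a_wp_w\varepsilon_w^\top t_w$ are themselves martingale differences. By (A2) and Hölder's inequality, their sum has second moment at most

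$$\sum_w|a_w|^2\sum_h\mathbb E\big[p_w^2\gamma_{hw}|t_{hw}|^2\big]\le CH\|a\|^2\|b\|^2 .$$

The terms with $s>w$ are symmetric, and (7) follows.

Take each of $a,b$ to be a coordinate vector, or $W^{-1/2}$ times the diagonal of $\Psi$ or $I$. Summing over entries gives

$$\mathbb E\|Z\|_F^2\le\frac CH,\qquad \mathbb E\|Z\Psi f\|_F^2\le\frac Cn,\qquad \mathbb E\|f^\top\Psi Zf\|_F^2\le\frac C{nW}.$$

The bound on $Y$ follows from $\|Y\|^2\le c+n\|Z\|$.

Now restore $J$. By (3), $\|J\|_F=O_p(1)$, so each quantity in (a), and $Y$, changes by $O_p(1)$. The last two quantities in (b) change by terms $\lesssim\sqrt W$ and $\lesssim\sqrt n$, respectively. The matrix $Z$ changes in norm by at most

$$\frac{2\|\varepsilon M\|\|J\|+\|J\|^2}{n}\lesssim n^{-1/2}\big(W^{-1/2}+H^{-1/4}\big).$$

All the stated bounds are preserved. ∎

**Lemma B.2.** *Let $\xi(y,\Phi)\lesssim r$ be bilinear, or linear in one argument and free of the other. On each square $[-q,q]^2$, the supremum and the Lipschitz constant of $\xi(y(u),\Phi(v))$ are $O_p(r)$.*

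*Proof.* Let $y_j=H^{-1/2}((h/H)^j)_h$, and let $\Phi_k$ be the demeaned version of $\operatorname{diag}((w/W)^k)$. These are multipliers. In the bilinear case,

$$\xi(y(u),\Phi(v))=\sum_{j,k\ge0}\frac{(2\pi iu)^j(2\pi iv)^k}{j!\,k!}\,\xi(y_j,\Phi_k).$$

Since $\mathbb E\|\xi(y_j,\Phi_k)/\kappa\|\le r$, this series and its first derivatives are bounded on the square by $\kappa$ times a variable of mean $O(r)$. The linear case uses a single series. ∎

### B.2. Proof of Proposition 4.1

We prove the proposition together with the bound $T\lesssim1$.

**Step 1: the rotation.** By Lemma B.1, $\tilde f-f\lesssim H^{-1/2}$ and $Z\lesssim H^{-1/2}$. A symmetric perturbation moves each eigenvalue by at most its norm, so $D\xrightarrow{p}D_0$ and $A=O_p(1)$. Identity (5) now gives

$$\Delta:=U-fA\lesssim H^{-1/2}.$$

Substitute this in $AD=\tilde f^\top U$ and $U^\top U=I$. We obtain

$$\Sigma A-AD_0\xrightarrow{p}0,\qquad A^\top\Sigma A\xrightarrow{p}I.$$

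Because the eigenvalues are distinct, the limiting equations determine $A_0$ up to column signs, and our convention fixes the signs. Since $A=O_p(1)$, it follows that $A\xrightarrow{p}A_0$. In particular $A^{-1}=O_p(1)$.

Next, Lemma B.1(a,b), applied with the vector $My$, gives

$$L\lesssim1,\qquad \tilde f^\top\Phi Yy-L=n^{-1/2}V^\top E^\top\Phi EMy\lesssim H^{-1/2}. \tag{8}$$

It remains to compare $T$ with $A^\top\tilde f^\top\Phi Yy$.

**Step 2: the case $W=O(H)$.** Here $H^{-1}=O(n^{-1/2})$. Lemma B.1(c) gives

$$ZU=ZfA+Z\Delta\lesssim n^{-1/2},$$

$$U^\top\Psi ZU=A^\top f^\top\Psi ZfA+A^\top(Z\Psi f)^\top\Delta+\Delta^\top\Psi ZU\ll n^{-1/2}. \tag{9}$$

By (5), $(I-UU^\top)\tilde f=-(I-UU^\top)ZUD^{-1}A^{-1}$. Inserting $X=\sqrt n\,\tilde fV^\top+Y$ in (1) therefore yields

$$T=U^\top\Phi Yy-\alpha\beta-\sqrt n\,\big(U^\top\Phi ZU-\alpha\,U^\top ZU\big)D^{-1}A^{-1}V^\top y, \tag{10}$$

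where $\alpha=U^\top\Phi U$ and $\beta=U^\top Yy$. We treat the three terms in turn.

- By (5), the first term differs from $A^\top\tilde f^\top\Phi Yy$ by $(ZUD^{-1})^\top\Phi Yy\lesssim n^{-1/2}\sqrt W\ll1$.
- Substituting $U=fA+\Delta$ gives $\alpha\lesssim W^{-1/2}+H^{-1/2}$ and $\beta\lesssim1+\sqrt{W/H}=O(1)$. By Lemma B.2, applied to each factor, $\alpha\beta\to0$ in probability uniformly on compact sets of frequencies. Also $\alpha\beta\lesssim1$, because $\|\alpha\|\le2$.
- The third term is $\ll1$, by (9) with $\Psi=\Phi$ and $\Psi=I$.

With (8), this gives $T=A^\top L-\alpha\beta+\rho$, where $\rho$ is bilinear and $\rho\ll1$.

**Step 3: the case $H=o(W)$.** Let $\hat V$ and $S$ contain the leading $R$ right singular vectors and singular values of $X$. Thus $X\hat V=US$, $X^\top U=\hat VS$ and $S^2=nD+cI$. In particular $S^{-1}\lesssim n^{-1/2}$, and (1) becomes

$$T=S^{-1}\hat V^\top\,(X^\top\Phi X)\,(I-\hat V\hat V^\top)\,y .$$

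By Lemma B.1(a,c),

$$M\hat V=Y^\top US^{-1}=(ME^\top fA+Y^\top\Delta)S^{-1}\lesssim W^{-1/2}+H^{-3/4}\ll H^{-1/2}.$$

The same bound holds for $\hat V\hat V^\top-VV^\top$, whose squared Frobenius norm is $2\|M\hat V\|_F^2$.

We may therefore replace the first $\hat V^\top$ in $T$ by $\hat V^\top VV^\top$, and $I-\hat V\hat V^\top$ by $M$. By Lemma B.1(b), the error is $\ll n^{-1/2}\cdot H\sqrt W\cdot H^{-1/2}=1$. Since $\hat V^\top V=\sqrt n\,S^{-1}DA^\top$, the resulting expression is

$$\sqrt n\,S^{-1}\hat V^\top V\,\tilde f^\top\Phi Yy=(I-cS^{-2})A^\top\tilde f^\top\Phi Yy .$$

As $cS^{-2}\lesssim W^{-1}$, (8) gives $T=A^\top L+\rho$, where $\rho$ is bilinear and $\rho\ll1$.

In both cases $T\lesssim1$. Lemma B.2, applied to $\rho$ and to $(A-A_0)^\top L$, completes the proof. ∎

### B.3. Proof of Propositions 3.1 and 3.5

By (8), Lemma B.2 and the Arzelà–Ascoli theorem, the process $L(y(u),\Phi(v))$ is tight on each square. By Proposition 4.1, it suffices to find its finite-dimensional limits. It equals $L_0+L_1$, where

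$$L_0=\frac1{\sqrt W}\sum_w\varphi_w(v)F_w\,\varepsilon_w^\top My(u),\qquad L_1=\frac1{W\sqrt H}\sum_w\varphi_w(v)F_wF_w^\top g_w^\top My(u).$$

The mean of $L_1$ tends to $\Sigma m(u,v)$. Its variance is $O(1/W)$ by (3) and (6).

The summands of $L_0$ are martingale differences. By stationarity, (A5) and convergence of Riemann sums,

$$\mathbb EL_0(u,v)L_0(u',v')^*\to\big[\chi(v-v')-\chi(v)\chi(-v')\big]\Omega(u,u').$$

Since $\overline{L_0(u,v)}=L_0(-u,-v)$, the covariances of all real and imaginary parts converge.

Fix a real linear combination of finitely many of these parts. It has the form $W^{-1/2}\sum_wd_w$, and its variance tends to some $\sigma^2$. Each $d_w$ is a sum of a fixed number of products of two linear forms in $z_w$, with bounded nonrandom coefficients. Hence $\mathbb Ed_w^4\le C$, and (6) applies to $d_w^2$. Consequently,

$$\mathbb E\max_w\frac{d_w^2}{W}\le CW^{-1/2},\qquad \frac1W\sum_wd_w^2\xrightarrow{p}\sigma^2 .$$

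A martingale difference array whose largest term tends to zero in $L^2$, and whose sum of squares tends in probability to a constant $\sigma^2>0$, has a sum converging in law to $N(0,\sigma^2)$ (McLeish, 1974, Theorem 2.3). If $\sigma^2=0$, our sum tends to zero in $L^2$. The Cramér–Wold device now gives the finite-dimensional limits. Multiplying by $A_0^\top$ yields $\phi+G$, with covariance (2). ∎

### B.4. Proof of Theorems 3.2 and 3.6

Let $B_q=[-q,q]^2$. By B.3 and the continuous mapping theorem,

$$\int_{B_q}\|\sqrt n\,\hat C\|^2d\mu\xrightarrow{d}\int_{B_q}\|\phi+G\|^2d\mu .$$

Since $T\lesssim1$, Tonelli's theorem gives

$$\mathbb E\Big[\kappa^{-2}\int_{B_q^c}\|\sqrt n\,\hat C\|^2d\mu\Big]\le\mu(B_q^c).$$

As $\kappa=O_p(1)$ and $\mu$ is finite, for every $\eta>0$,

$$\lim_{q\to\infty}\limsup_{H,W\to\infty}P\Big(\int_{B_q^c}\|\sqrt n\,\hat C\|^2d\mu>\eta\Big)=0 .$$

The functions $\phi$ and $\mathbb E\|G\|^2$ are bounded, by (3) and (A3). Thus $\int\|\phi+G\|^2d\mu$ is almost surely finite and is the limit of the integrals over $B_q$. Letting $q\to\infty$ proves the theorems, by the usual truncation argument for weak convergence (Billingsley, 1999, Theorem 3.2). ∎

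### B.5. Proof of Proposition 3.3 and Theorem 3.4

Under (G), $XX^\top/n=ff^\top+o_p(1)$ in operator norm. Repeat Step 1 of B.2 with $f$ in place of $\tilde f$ and with $K$ columns. It gives $U=fO_KD_K^{-1/2}+o_p(1)$, and hence

$$(I-UU^\top)X/\sqrt n=f(I-O_KO_K^\top)V^\top+o_p(1).$$

We have $f^\top\Phi(v)f\xrightarrow{p}\Gamma(v)-\chi(v)\Sigma$ and $O_K^\top\Sigma(I-O_KO_K^\top)=0$. So (1) gives $\hat C(u,v)\xrightarrow{p}\mathcal C(u,v)$ at every frequency.

For all multipliers, $\|T\|/\sqrt n\le2\|X\|/\sqrt n=O_p(1)$. Lemma B.2 makes the convergence uniform on compact sets, and the same bound controls the integral outside them. Therefore $\hat D/n\xrightarrow{p}\int\|\mathcal C\|^2d\mu$.

If this limit is positive, $P(\hat D>c_n)\to1$ for every $c_n=o(n)$. If it is zero, there are $\eta_n\to0$ with $P(\hat D>n\eta_n)\to0$. ∎

## C. Two Examples

**Example C.1 (stationarity cannot be omitted).** Take $H=W$, $K=R=1$ and $F_w=\lambda_{hw}=1$. Let the errors be independent $N(0,\sigma_w^2)$, with $\sigma_w^2=2+\cos(2\pi w/W)$. All assumptions hold except the constancy of the means in (A3).

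Use $c=0$ in Section 4. Then

$$Z=Z'+\frac{H-1}{n}\operatorname{diag}(\sigma_w^2),$$

where the centered matrix $Z'$ satisfies (7), by the same proof. The diagonal matrix has norm at most $3n^{-1/2}$. Thus Step 1 still gives $A,D\xrightarrow{p}1$ and $\Delta\lesssim H^{-1/2}$. The expansion in (9) gives

$$U^\top\Psi ZU=f^\top\Psi Zf+o_p(n^{-1/2})=O_p(n^{-1/2}).$$

At $u=0$ we have $y=V$ and $Yy=0$. Also $\alpha\xrightarrow{p}0$, since $f^\top\Phi f=0$. Identity (10) therefore gives

$$\sqrt n\,\hat C(0,1)=-\frac1W\sum_w\varphi_w(1)\sigma_w^2+o_p(1)\xrightarrow{p}-\frac12 .$$

The limit does not have mean zero, so the conclusion of Proposition 3.1 fails.

**Example C.2 (underfitting does not guarantee power).** Take $R=2$, $K=1$ and $H$ even. Let the factors be independent $N(0,\operatorname{diag}(2,1))$ vectors, and let the errors be independent standard normal variables, independent of the factors. Put

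$$\lambda_{hw}=\begin{cases}((-1)^h,\,1)^\top,&w\le W/2,\\ ((-1)^h,\,-1)^\top,&w>W/2.\end{cases}$$

Half of the pixels are anomalous, so $\mathbb H_A$ holds.

Moving the sign change into the second factor gives a model satisfying (G), with $\Gamma(v)=\chi(v)\operatorname{diag}(2,1)$. The bound $\|\varepsilon\|=o_p(\sqrt n)$ follows from Lemma B.1(a,c). Since $\Gamma(v)$ is diagonal, $\mathcal C\equiv0$. By Theorem 3.4, there is a sequence $c_n=o(n)$ with $P(\hat D>c_n)\to0$, although $K<R$.
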